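\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oV}{\overline{V}}
\newcommand{\oN}{\overline{N}}
\newcommand{\oeta}{\overline{\eta}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Pola, Pepe and Di Benedetto on
symbolic models for networks of discrete--time control systems. Suppose that
the state and input sets are bounded, the state set is invariant, the
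subsystems have incremental input--to--state Lyapunov functions, and every
strongly connected component satisfies a spectral small gain condition. Then,
for any precision, the network is approximately bisimilar to a network of
finite models. The proof uses one estimate on sublevel sets and one relation,
with no bisimulation of subsystems or of components. The original statement
needs three amendments, concerning the boundary of the state set, the decay
rates and the design algorithm. Examples show that it fails if any one of them
is left out.
\end{abstract}

\title[A Direct Proof of Approximate Bisimilarity for Networks]{A Direct Proof
of Approximate Bisimilarity for Small Gain Networks of Incrementally Stable
Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

A symbolic model replaces a control system by a finite transition system, on
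which verification and design can be carried out algorithmically
\cite{Tabuada}. The quality of the replacement is measured by approximate
bisimulation \cite{GP}, and incremental stability \cite{Angeli} is the usual
means of making the error small \cite{PGT}. For a network, it is natural to
quantize the subsystems separately and to interconnect the resulting models.
Tazaki and Imura \cite{TI} did this for linear subsystems. Pola, Pepe and
Di Benedetto \cite[Theorem 3.4]{PPD} treated nonlinear subsystems with
incremental input--to--state stability ($\delta$--ISS) Lyapunov functions,
under a small gain condition on each strongly connected component, and gave an
algorithm for the quantization parameters.\footnote{Theorem numbers and all
comments refer to the arXiv text \cite{PPD}. We make no claim about the wording
of the journal version \cite{PPDj}.} Their argument has three layers: it builds
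a bisimulation for each subsystem, then for each component, and finally for the
network.

In this paper we prove their theorem, amended as described below, in one layer.
Two ingredients are kept from \cite{PPD}: the weighted sum of Lyapunov
functions on a component, which goes back to Dashkovskiy, Ito and Wirth
\cite{DIW}, and the relation formed by sublevel sets of these sums, in the
manner of \cite{PGT}. The simplification comes from measuring the decay of the
sum over a whole sublevel set, which gives one positive number for each
component. Firstly, this number absorbs all the errors in a single computation,
so the first two layers and their auxiliary transition systems disappear.
Secondly, only its positivity matters, so there is no need to show that the sum
is a $\delta$--ISS Lyapunov function with a $\mathcal{K}_\infty$ decay rate.
Thirdly, the same number absorbs the initial error, so one design inequality
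per component does the work of two. No small gain theorem is quoted.

Read literally, \cite[Theorem 3.4]{PPD} is false. We prove it with the
following amendments, each of which supplies a fact that the original proof
uses tacitly.
\begin{itemize}
\item[(1)] The exact and the quantized dynamics must stay in the state set.
\item[(2)] The decay rate $\rho^k$ of a component must be valid on sublevel
sets, as it is when $\Id-\rho^k$ is nondecreasing.
\item[(3)] The design algorithm must process every component, and the error
that a component tolerates from a predecessor must bound the \emph{precision}
of that predecessor, not only its quantization step.
\end{itemize}
Amendments (2) and (3) place no restriction on the network.
Section \ref{sec:examples} shows that none of the three can be omitted. That
section plays no part in the proof.

Later work compares with ours as follows. Mallik, Schmuck, Soudjani and
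Majumdar \cite{MSSM} observe that a bisimulation of a subsystem is free to
choose the states of its neighbours, which the network does not allow. For
continuous--time systems they introduce disturbance bisimulation and prove a
composition theorem for it. The idea behind (3), that the precision of a
neighbour bounds the coupling error, is found there. Swikir and Zamani
\cite{SZ} compose alternating simulation functions in maximum form. They allow
more general nonlinear gains, and rely on the path construction of \cite{DRW}.
Liu and Zamani \cite{LZ} use fixed Lyapunov levels and strongly connected
components to obtain opacity--preserving simulations, and \cite{BSJS} obtains
bisimulations through approximate composition. Each of these works first
relates the subsystems to their models and then transfers the relations to the
network, and neither step is needed here. The network is treated as a whole in
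\cite{PPDd}, but there an incremental Lyapunov function for the entire network
is assumed.

\section{Networks of Control Systems}

The network $\Sigma$ consists of the subsystems
\begin{equation}\label{net}
\Sigma_i:\quad x_i(t+1)=f_i(x(t),u_i(t)),\qquad
x_i(t)\in\X_i,\quad u_i(t)\in\U_i,\quad i\in[1;N],
\end{equation}
where $x=(x_1,\dots,x_N)\in\R^n$, $f_i:\R^n\times\R^{m_i}\to\R^{n_i}$, and the
sets $\X_i\subset\R^{n_i}$ and $\U_i\subset\R^{m_i}$ are nonempty and bounded.
Write $\X=\prod_i\X_i$, $\U=\prod_i\U_i$ and $f(x,u)=(f_i(x,u_i))_i$. We assume
that (\ref{net}) is well posed:
\begin{itemize}
\item[(A0)] $f(\X\times\U)\subseteq\X$.
\end{itemize}
We denote by $S(\Sigma)$ the system with states $\X$, inputs $\U$ and
transitions $x\xrightarrow{u}f(x,u)$. The further requirements of \cite{PPD}
(convex sets with interior, and locally Lipschitz $f_i$ vanishing at the
origin) will not be needed. The Appendix collects the notation and the
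definitions of system, composition and approximate bisimulation.

\section{Results}

Let $\mathcal{G}$ be the directed graph on $[1;N]$ with an edge from $j$ to $i$
when changing $x_j$ within $\X_j$ can change the value of $f_i$. Let
$\V_1,\dots,\V_{\oN}$ be the vertex sets of its strongly connected components.
Write $l\to k$ if $l\neq k$ and some edge goes from $\V_l$ to $\V_k$. This
relation has no cycles, so we number the components in such a way that $l\to k$
implies $l<k$. For states and inputs alike, set
$\|x\|_k=\max_{i\in\V_k}\|x_i\|$. The stability assumptions are those of
\cite{PPD}.

\begin{itemize}
\item[(A1)] For each $i$ there are a locally Lipschitz function
$V_i:\R^{n_i}\times\R^{n_i}\to[0,\infty)$, $\mathcal{K}_\infty$ functions
$\ua_i,\oa_i,\rho_i$, and gains $\sigma_i,\sigma_{i,j}$, each of class
$\mathcal{K}$ or zero, such that for all values of the arguments
\[
\ua_i(\|x_i-x_i'\|)\le V_i(x_i,x_i')\le\oa_i(\|x_i-x_i'\|)
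\]
and
\begin{align*}
V_i(f_i(x,u_i),f_i(x',u_i'))\le{}& V_i(x_i,x_i')-\rho_i(V_i(x_i,x_i'))\\
&+\sum_{j\neq i}\sigma_{i,j}(\|x_j-x_j'\|)+\sigma_i(\|u_i-u_i'\|).
\end{align*}
\item[(A2)] There are $\mathcal{K}_\infty$ functions $g_i$ and reals $a_i>0$,
$c_{ij}\ge0$ such that $\rho_i\ge a_ig_i$ for all $i$, and
$\sigma_{i,j}\circ\ua_j^{-1}\le c_{ij}g_j$ for all distinct $i,j$ in the same
component.
\item[(A3)] $r(A_k^{-1}C_k)<1$ for each $k$, where
$A_k=\mathrm{diag}(a_i)_{i\in\V_k}$, $C_k=(c_{ij})_{i,j\in\V_k}$ and
$c_{ii}=0$.
\end{itemize}

We define the symbolic models in Section \ref{subsec1}, derive the estimate in
Section \ref{subsec2}, and prove the theorem in Section \ref{subsec3}.

\subsection{Symbolic models of the subsystems}\label{subsec1}

\begin{definition}\label{def:model}
Let $\eta\in\R^N$ be a positive vector. For each $i$, choose finite
$\eta(i)$--nets $\hat X_i\subseteq\X_i$ and $\hat U_i\subseteq\U_i$. With
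$\hat X=\prod_i\hat X_i$, choose maps
$\hat f_i:\hat X\times\hat U_i\to\hat X_i$ such that
\[
\|\hat f_i(\hat x,\hat u_i)-f_i(\hat x,\hat u_i)\|\le\eta(i).
\]
The symbolic model $S^\eta(\Sigma_i)$ has states $\hat X_i$, and moves from
$\hat x_i$ to $\hat f_i(\hat x,\hat u_i)$ under the input
$((\hat x_j)_{j\ne i},\hat u_i)$.
\end{definition}

Such choices exist for every $\eta$, by boundedness and (A0). The models of
\cite{PPD}, which we call \emph{lattice models}, use the points of $\X_i$ and
$\U_i$ with coordinates in $\eta(i)\mathbb{Z}$, and round $f_i$ upwards. They
fall under Definition \ref{def:model} whenever these points form
$\eta(i)$--nets and the rounded values lie in $\X_i$. The proofs in \cite{PPD}
use both properties.

The composition $\mathcal{S}(\{S^\eta(\Sigma_i)\}_{i\in[1;N]})$ has states
$\hat X$, inputs $\hat U=\prod_i\hat U_i$ and transitions
$\hat x\xrightarrow{\hat u}\hat f(\hat x,\hat u)
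:=(\hat f_i(\hat x,\hat u_i))_i$.

\subsection{An estimate on each strongly connected component}\label{subsec2}

Fix $k$, and choose a vector $\lambda=(\lambda_i)_{i\in\V_k}>0$ such that
$\mu^T:=\lambda^T(A_k-C_k)>0$. One choice is
$\lambda^T=\mathbf{1}^T\sum_{p\ge0}(A_k^{-1}C_k)^pA_k^{-1}$. This series of
nonnegative terms converges by (A3), its first term is positive, and it gives
$\mu=\mathbf{1}$. Put $g(s)=(g_i(s_i))_{i\in\V_k}$ and
\begin{equation}\label{data}
\begin{gathered}
\oV_k(x,x')=\sum_{i\in\V_k}\lambda_iV_i(x_i,x_i'),\qquad
\ua^k=\min_{i\in\V_k}\lambda_i\ua_i,\\
\sigma^k=\sum_{i\in\V_k}\lambda_i\sigma_i,\qquad
\sigma^k_l=\sum_{i\in\V_k}\sum_{j\in\V_l}\lambda_i\sigma_{i,j},\\
\rho^k(v)=\min\{\,v-\lambda^Ts+\mu^Tg(s)\;:\;s\ge0,\ \lambda^Ts\le v\,\}.
\end{gathered}
\end{equation}
The $V_i$ are Lipschitz on bounded sets, so we can fix $L^k\ge0$ with
\begin{equation}\label{lip}
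\oV_k(x,z)\le\oV_k(x,y)+L^k\|y-z\|_k\qquad(x,y,z\in\X).
\end{equation}

\begin{proposition}\label{prop}
Assume (A1)--(A3). For all $v>0$, $x,x'\in\X$ and $u,u'\in\U$:
\begin{itemize}
\item[(i)] $0<\rho^k(v)\le v$;
\item[(ii)] $\ua^k(\|x-x'\|_k)\le\oV_k(x,x')$;
\item[(iii)] if $\oV_k(x,x')\le v$, then
\[
\oV_k(f(x,u),f(x',u'))\le v-\rho^k(v)
+\sum_{l\to k}\sigma^k_l(\|x-x'\|_l)+\sigma^k(\|u-u'\|_k).
\]
\end{itemize}
\end{proposition}

\begin{proof}
The definition of $\rho^k(v)$ minimizes a continuous function over a compact
set. This function equals $v$ at $s=0$ and is at least $\mu^Tg(s)>0$ elsewhere,
which gives (i). For (ii), keep only the term of $\oV_k$ in which
$\|x_i-x_i'\|$ is largest.

Neither side of (iii) depends on the states outside $\V_k$ and its predecessor
components, so we may take $x_j'=x_j$ for those states. Let $s_i=V_i(x_i,x_i')$
for $i\in\V_k$. By (A1) and (A2), $\rho_i(s_i)\ge a_ig_i(s_i)$ and
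$\sigma_{i,j}(\|x_j-x_j'\|)\le c_{ij}g_j(s_j)$ for distinct $i,j\in\V_k$.
Summing the last inequality of (A1) with weights $\lambda_i$ therefore gives
\[
\oV_k(f(x,u),f(x',u'))\le\lambda^Ts-\mu^Tg(s)
+\sum_{l\to k}\sigma^k_l(\|x-x'\|_l)+\sigma^k(\|u-u'\|_k).
\]
Since $\lambda^Ts\le v$, the definition of $\rho^k$ gives
$\lambda^Ts-\mu^Tg(s)\le v-\rho^k(v)$.
\end{proof}

\subsection{Symbolic models of the network}\label{subsec3}

\begin{theorem}\label{main}
Assume (A0)--(A3) and let $\varepsilon>0$. There exist
$\varepsilon^k\in(0,\varepsilon]$ and $\oeta(k)>0$ such that, for every
$k\in[1;\oN]$,
\begin{equation}\label{design}
L^k\oeta(k)+\sigma^k(\oeta(k))+\sum_{l\to k}\sigma^k_l(\varepsilon^l)
\le\rho^k(\ua^k(\varepsilon^k)).
\end{equation}
For any such numbers, and any symbolic models as in Definition \ref{def:model}
with $\eta(i)=\oeta(k)$ for $i\in\V_k$, the composition
$\mathcal{S}(\{S^\eta(\Sigma_i)\}_{i\in[1;N]})$ and $S(\Sigma)$ are
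approximately bisimilar with precision $\varepsilon$.
\end{theorem}

\begin{proof}
Start with all $\varepsilon^k=\varepsilon$ and take $k=\oN,\dots,1$ in turn.
The right side of (\ref{design}) is positive, so the inequality holds once
$\oeta(k)$ is small and the $\varepsilon^l$ with $l\to k$ have been decreased
enough. Later steps leave $\varepsilon^k$ unchanged and can only decrease the
left side. This proves existence.

Now take any solution, put $v_k=\ua^k(\varepsilon^k)$, and define
\[
\mathcal{R}=\{(x,\hat x)\in\X\times\hat X:\ \oV_k(x,\hat x)\le v_k
\text{ for all }k\}.
\]
Let $(x,\hat x)\in\mathcal{R}$. By Proposition \ref{prop}(ii),
$\|x-\hat x\|_k\le\varepsilon^k\le\varepsilon$ for all $k$. Call two inputs, or
two states, \emph{close} if they differ by at most $\oeta(k)$ in $\|\cdot\|_k$
for all $k$. If $u\in\U$ and $\hat u\in\hat U$ are close, then (\ref{lip}),
Proposition \ref{prop}(iii) and (\ref{design}) give, in this order,
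\begin{align*}
\oV_k(f(x,u),\hat f(\hat x,\hat u))
&\le\oV_k(f(x,u),f(\hat x,\hat u))+L^k\oeta(k)\\
&\le v_k-\rho^k(v_k)+\sum_{l\to k}\sigma^k_l(\varepsilon^l)
+\sigma^k(\oeta(k))+L^k\oeta(k)\le v_k .
\end{align*}
So the successors are again related. Every $u\in\U$ is close to some
$\hat u\in\hat U$, and every $\hat u\in\hat U\subseteq\U$ is close to itself.
Hence each system can match every transition of the other.

In the same way, every state of either system is close to a state of the other.
Close states are related, because $\oV_k(x,x)=0$ and so
$\oV_k(x,\hat x)\le L^k\oeta(k)\le\rho^k(v_k)\le v_k$.
\end{proof}

A symbolic model for $\eta$ is also one for every larger vector, so all finer
quantizations achieve precision $\varepsilon$ as well.

The theorem in \cite{PPD} is phrased through an algorithm. With amendment (3),
that algorithm is one way of solving (\ref{design}). We restate it, with
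$\oa^k=\sum_{i\in\V_k}\lambda_i\oa_i$.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm 1} (from \cite{PPD}, amended). Process every component $k$,
after all its successors, as follows.

\smallskip
1. If $k$ has no successor, set $\varepsilon^k=\varepsilon$. Otherwise set
\[
\varepsilon^k=\min_{k':\,k\to k'}\min\{\oeta(k'),\eta^*_{k,k'}\}.
\]
2. Select $\oeta(k)>0$, and a tolerance $\eta^*_{l,k}>0$ for each $l\to k$,
such that $\oa^k(\oeta(k))\le\ua^k(\varepsilon^k)$ and
\[
L^k\oeta(k)+\sigma^k(\oeta(k))+\sum_{l\to k}\sigma^k_l(\eta^*_{l,k})
\le\rho^k(\ua^k(\varepsilon^k)).
\]
}}
\medskip

In the printed algorithm the tolerances are absent from step 1. They cap
$\oeta(l)$ instead, and this assignment makes the test in its line 5 skip
component $l$. The worked example of \cite{PPD} processes every component and
takes $\eta^*_{l,k}=\oeta(k)$, and under those two conventions the versions
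agree.

\begin{corollary}[{\cite[Theorem 3.4]{PPD}}, amended]\label{cor}
Assume (A0)--(A3) and let $\varepsilon>0$. Run Algorithm 1 with the functions
defined above, or with any comparison functions
$\ua^k,\oa^k,\rho^k,\sigma^k,\sigma^k_l$ for which the $\oV_k$ satisfy (A1),
with components in place of subsystems, and each $\Id-\rho^k$ is nondecreasing.
Then the selections are always possible. For every output $\oeta$, and any
symbolic models as in Definition \ref{def:model} with $\eta(i)=\oeta(k)$ for
$i\in\V_k$, the composition is approximately bisimilar to $S(\Sigma)$ with
precision $\varepsilon$.
\end{corollary}

\begin{proof}
Functions of the second kind also satisfy Proposition \ref{prop}. Indeed, (ii)
is assumed, and (i) and (iii) follow from the monotonicity of $\Id-\rho^k$,
with irrelevant states removed as before. The proof of Theorem \ref{main} thus
applies to both kinds. Step 2 is feasible because its right sides are positive.
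Since $\ua^k\le\oa^k$, it gives $\oeta(k)\le\varepsilon^k$, so
$\varepsilon^k\le\varepsilon$ for all $k$ by induction. Since
$\varepsilon^l\le\eta^*_{l,k}$, it also gives (\ref{design}).
\end{proof}

\begin{remark}\label{rem:rate}
The functions $\ua^k,\oa^k,\sigma^k,\sigma^k_l$ above are closed forms of those
constructed in \cite{PPD}. The rate constructed there is
$\tilde\rho^k(t)=\min\{\mu^Tg(s):s\ge0,\ \lambda^Ts=t\}$, so that
\[
v-\rho^k(v)=\max_{0\le t\le v}\,\bigl(t-\tilde\rho^k(t)\bigr).
\]
Thus $\rho^k=\tilde\rho^k$ whenever $\Id-\tilde\rho^k$ is nondecreasing, which
is the property the original proof uses. In the other cases, (\ref{data}) has
the effect of a normalization familiar from \cite{JW}. Nothing is assumed about
the monotonicity of the functions $\Id-\rho_i$.
\end{remark}

\begin{remark}
Boundedness serves only to make the models finite and to provide $L^k$. If the
$V_i$ are globally Lipschitz, the same proof works with $\X_i=\R^{n_i}$ and
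countable state lattices, and (A0) is then automatic. The example of
\cite{PPD}, whose state set $[-1,1]^6$ is not invariant, is covered in this
sense.
\end{remark}

\section{Academic examples}\label{sec:examples}

Each example below satisfies the printed hypotheses of \cite[Theorem 3.4]{PPD},
disregards exactly one amendment, and violates the conclusion. We use lattice
models and scalar subsystems with $V_i=|x_i-x_i'|$. The components are
singletons, so (A2) and (A3) hold with $a_i=1$ and $g_i=\rho_i$. We take
$\lambda_i=1$, $L^k=2$, $\ua^k=\oa^k=\Id$ and $\varepsilon=1$. Gains that are
not mentioned are zero, and inputs that do not appear range over $[0,1]$. If
two systems are approximately bisimilar with precision $1$, then every run of
either one stays within distance $1$ of a run of the other of the same length.

\begin{example}[Amendment (1)]
Consider $x^+=x/2$, for which the algorithm accepts any $\eta\le1/4$. On
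$\X=[\eta,1]$, assumption (A0) fails. Every run of $S(\Sigma)$ is finite,
whereas the lattice model can remain at $\eta$ forever. On $\X=[-1,0)$,
assumption (A0) holds and runs of $S(\Sigma)$ continue forever. The lattice
model, however, sends $-p\eta$ to $-\lfloor p/2\rfloor\eta$ and has no
transition from $-\eta$, so all its runs are finite. In neither case are the
systems approximately bisimilar.
\end{example}

\begin{example}[Amendment (2)]
Let $h(x)=\frac12\,\mathrm{dist}(x,\mathbb{Z})$ and consider
\[
x^+=h(x)+18u,\qquad\X=[0,2],\qquad\U=[0,\tfrac1{20}).
\]
Since $|h(x)-h(x')|\le h(|x-x'|)$, assumption (A1) holds with
$\rho_1=\Id-h\in\mathcal{K}_\infty$ and $\sigma_1(s)=18s$. The rate of
\cite{PPD} is $\tilde\rho^1=\rho_1$, and $\tilde\rho^1(1)=1$. With this rate
the algorithm accepts $\eta=1/20$. The only lattice input is then $0$, and the
symbolic state is at most $5\eta$, $3\eta$, $2\eta$, $\eta$ at times $1,2,3,4$.
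The exact system can rest at $1/2$ until time $3$ using $18u=0.25$, and then
move to $1.1$ using $18u=0.85$. At time $4$ its distance from every symbolic
run is at least $1.05$. Formula (\ref{data}) gives $\rho^1(1)=3/4$, which
excludes this $\eta$.
\end{example}

\begin{example}[Amendment (3)]
Consider the cascade
\[
x_1^+=0.9\,x_1,\qquad x_2^+=25\,x_1,\qquad\X=[0,1]\times[0,25],
\]
with $\rho^1(s)=s/10$, $\rho^2(s)=s$ and $\sigma^2_1(s)=25s$. At the second
component the printed algorithm may select $\oeta(2)=1/4$ and
$\eta^*_{1,2}=1/100$, because $2/4+25/100\le1$. It then returns
$\oeta(1)=1/100$. This value remains admissible if the first component is
processed with the printed precision $\varepsilon^1=\oeta(2)$, because
$2/100\le1/40$. The symbolic network has the equilibrium $(0.09,\,2.25)$, since
$0.081$ is rounded up to $0.09$. Every exact trajectory tends to the origin, so
the error tends to $2.25$.
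\end{example}

\section{Conclusions}

Under (A0)--(A3), approximate bisimilarity between a network and the
composition of its symbolic models follows from one inequality for each
strongly connected component. The decay available on a sublevel set has to
cover the rounding of the state, the rounding of the input and the errors of
the predecessors. These inequalities are solvable because the graph of
components has no cycles, and every output of the amended algorithm of
\cite{PPD} satisfies them.

\section{Appendix}

\subsection{Notation}
We write $[1;N]=\{1,\dots,N\}$, $\|\cdot\|$ for the maximum norm, $r(\cdot)$
for the spectral radius, $\Id$ for the identity function and $\mathbf{1}$ for
the vector of ones. Inequalities between vectors are entrywise, and those
between functions are pointwise. The class $\mathcal{K}$ consists of the
continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$,
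and $\mathcal{K}_\infty$ consists of its unbounded members. A subset
$\hat Z\subseteq Z$ is a $\delta$--net if every point of $Z$ is at distance at
most $\delta$ from some point of $\hat Z$.

\subsection{Systems, Composition and Approximate Bisimulation}
We use the notions of \cite{Tabuada,GP,PPD}. In all our systems the output is
the state itself, so output maps are omitted.

\begin{definition}
A system consists of a state set $X$ in a Euclidean space, an input set $U$ and
a set of transitions $(x,u,x^+)\in X\times U\times X$, written
$x\xrightarrow{u}x^+$. It is symbolic if $X$ and $U$ are finite. A run is a
finite or infinite sequence of states joined by transitions.
\end{definition}

\begin{definition}
For $i\in[1;N]$, let $S_i$ have states $X_i$ and inputs
$(\prod_{j\ne i}X_j)\times U_i$. The composition
$\mathcal{S}(\{S_i\}_{i\in[1;N]})$ has states $\prod_iX_i$ and inputs
$\prod_iU_i$. It has the transition $x\xrightarrow{u}x^+$ exactly when each
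$S_i$ moves from $x_i$ to $x_i^+$ under the input $((x_j)_{j\ne i},u_i)$.
\end{definition}

\begin{definition}
Two systems with state sets $X,\hat X\subseteq\R^n$ are approximately bisimilar
with precision $\varepsilon$ if there is a relation
$\mathcal{R}\subseteq X\times\hat X$, projecting onto both $X$ and $\hat X$,
such that every $(x,\hat x)\in\mathcal{R}$ has the following properties:
\begin{itemize}
\item[(i)] $\|x-\hat x\|\le\varepsilon$;
\item[(ii)] each transition $x\xrightarrow{u}x^+$ is matched by a transition
$\hat x\xrightarrow{\hat u}\hat x^+$ with $(x^+,\hat x^+)\in\mathcal{R}$;
\item[(iii)] each transition $\hat x\xrightarrow{\hat u}\hat x^+$ is matched by
a transition $x\xrightarrow{u}x^+$ with $(x^+,\hat x^+)\in\mathcal{R}$.
\end{itemize}
\end{definition}

\end{document}
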